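# The Value of Smoothness in Structured Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Ok, Proutiere and Tranos (2018) showed that in an ergodic Lipschitz MDP, the coefficient $K$ of $\log T$ in the regret lower bound does not grow with the number $S$ of states, provided the minimal gap and the bias span stay fixed. We ask what happens when it is the underlying system that stays fixed, while its discretization is refined. For a generic smooth MDP with positive transition densities, sampled at $S$ random points in dimension $d$, we prove that
$$K=\Big[\kappa_r\big(1-\tfrac{\alpha_r}{d}\big)_++\kappa_p\big(1-\tfrac{\alpha_p}{d}\big)_+\Big]S\log S+O_P(S\log\log S).$$
Here $\alpha_r$ and $\alpha_p$ are the known orders of smoothness of the rewards and transitions, and $\kappa_r,\kappa_p$ are explicit integrals over the surface where the optimal action changes. Thus smoothness of order $\alpha\le d$ saves asymptotically the fraction $\alpha/d$ of the unstructured regret. A Lipschitz structure saves $1/d$, whatever its constant. Moreover, $K$ stays bounded if and only if both orders exceed $d$. We complement these results with an analysis of regular grids, a matching algorithm, and a lower bound at polynomial horizons.

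## 1 Introduction

Large finite Reinforcement Learning (RL) problems are frequently discretizations of continuous systems. Neighboring states then behave alike, and one expects a learner who knows this to pay little for a finer discretization. Ok, Proutiere and Tranos (2018) gave this expectation a precise form. For any known structure $\Phi$ and ergodic MDP $\phi\in\Phi$, they derived a regret lower bound $K_\Phi(\phi)\log T$. For Lipschitz structures, they bounded $K_\Phi(\phi)$ in terms of the Lipschitz parameters, the bias span and the minimal gap $\delta_{\min}$ alone.

On a connected state space, however, the gap tends to zero wherever the optimal action changes, so refining the discretization shrinks $\delta_{\min}$. With $S$ random states, $\delta_{\min}$ is of order $1/S$, and their bound is of order $S^3$. Their experiments, which also use randomly generated states, do not meet this effect because one action is optimal everywhere. This leaves a basic question: *when a fixed system is discretized finely, how much regret does its smoothness save?*

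We answer it as follows.

1. We find the leading term of $K_\Phi(\phi)$, with its exact constant, for all orders of smoothness of the rewards and transitions (Theorem 1). With a common order $\alpha$, the ratio to the unstructured constant tends to $(1-\alpha/d)_+$.
2. We locate the threshold for a regret coefficient independent of $S$: the smoothness must exceed the dimension (Theorem 2). Lipschitz continuity is never enough.
3. For $\alpha\le1$, we show that a regular grid gives the same absolute saving. If the switching surface is curved, a constant fraction of the regret again remains (Theorem 3).
4. We show that the rates for random states are attained by an algorithm (Theorem 4), and that the $S\log S$ cost is already incurred when $T$ is polynomial in $S$ (Theorem 5).

## 2 Related Work

Problem-specific regret limits for ergodic MDPs were obtained by Burnetas and Katehakis (1997), Graves and Lai (1997) and Ok et al. (2018). Later work gives simpler optimal algorithms (Pesquerel and Maillard, 2022), treats communicating MDPs (Boone and Maillard, 2025), and develops a non-asymptotic theory (Wagenmaker and Foster, 2023). Magureanu et al. (2014) express the limit for finite Lipschitz bandits, with or without contexts, as a linear program. Talebi and Maillard (2018) identified the role of the variance of the bias. To our knowledge, the asymptotics of these programs under refinement of the state space were not known, even for contextual bandits.

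For continuous problems, zooming bounds count near-optimal pairs scale by scale (Slivkins, 2014). Potfer and Perchet (2026) turn such counts into integrals of the gap that are tight up to logarithmic factors. This precision cannot detect the effect studied here, which is a constant factor in front of $S\log S$. Kleinberg and Slivkins (2010) characterize the metric spaces of arms that allow nearly logarithmic regret.

In smooth contextual bandits with margin exponent one, the minimax regret is $\tilde\Theta(T^{d/(2\alpha+d)})$ (Rigollet and Zeevi, 2010; Hu et al., 2022). This rate has no transition at $\alpha=d$. Our upper bound borrows two ideas from this literature: zooming nets when $\alpha\le 1$, and, from Hu et al., extrapolation out of the region where an action is optimal when $\alpha>1$. Margin conditions for MDPs appear in Farahmand (2011), and our discretization is that of Rust (1997).

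## 3 Models and Objectives

**The continuous system.** The state space is $\mathcal X=[0,1]^d$, with Lebesgue measure $\lambda$, and the action set $\mathcal A$ is finite. The mean rewards $r(x,a)\in(0,1)$ and transition densities $p(y|x,a)>0$ are $C^\infty$ on neighborhoods of $\mathcal X$ and $\mathcal X^2$. In all MDPs below, rewards are Bernoulli and, given the state and action, independent of the next state.

For a probability measure $\mu$ on $\mathcal X$, let
$$P_\mu f(x,a)=\frac{\int f(y)\,p(y|x,a)\,\mu(dy)}{\int p(y|x,a)\,\mu(dy)}.$$
The gain $g_\mu$ and bias $h_\mu$ are the unique solution (Lemma 2) of
$$g_\mu+h_\mu(x)=\max_a Q_\mu(x,a),\qquad Q_\mu=r+P_\mu h_\mu,\qquad h_\mu(0)=0.$$
Define the gaps and two variances by
$$\delta_\mu(x,a)=\max_bQ_\mu(x,b)-Q_\mu(x,a),\qquad v_r^\mu=r(1-r),\qquad v_p^\mu=P_\mu (h_\mu^2)-(P_\mu h_\mu)^2.$$

The continuous system corresponds to $\mu=\lambda$. Write $Q_a=Q_\lambda(\cdot,a)$, and let $\mathcal O(x)$ be its set of optimal actions at $x$. For $a\ne b$, let $\Gamma_{ab}=\{x:a,b\in\mathcal O(x)\}$. The *switching surface* is $\Gamma=\bigcup\Gamma_{ab}$. We assume that $\Gamma\neq\emptyset$ and that it is in general position:

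**(G)** For all $x\in\mathcal X$ and $a\in\mathcal O(x)$, the vectors $\nabla(Q_b-Q_a)(x)$, $b\in\mathcal O(x)\setminus\{a\}$, together with the normals of the facets of $\mathcal X$ containing $x$, are linearly independent.

Condition (G) holds after an arbitrarily small smooth change of $r$. Indeed, by Sard's theorem, $(Q_a+c_a)_a$ satisfies it for almost every vector $(c_a)$, and for small $(c_a)$ this is the $Q$-function of a nearby smooth reward.

**Discretization.** Let $\mathcal S\subset\mathcal X$ have $S$ points, and let $\nu$ be uniform on $\mathcal S$. The MDP $\phi$ has states $\mathcal S$, mean rewards $r$ and kernel $P_\nu$. For this MDP we drop $\nu$ and write $g,h,\delta,v_r,v_p$. A state-action pair is denoted $z=(x,a)$.

Let $W$ be the 1-Wasserstein distance, and $\omega=W(\nu,\lambda)$. Let $\ell(x)$ be the distance from $x\in\mathcal S$ to the nearest other state, capped at $1/2$. We speak of *random states* when $\mathcal S$ consists of i.i.d. uniform points $X_1,\dots,X_S$. The notation $O_P,o_P$ refers to this sampling.

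**Smooth structures.** For an MDP $\psi$ on $\mathcal S$, set
$$u_r(z)=r_\psi(z)-r_\phi(z),\qquad u_p(z)=\sum_{y\in\mathcal S}\big(p_\psi(y|z)-p_\phi(y|z)\big)h(y).$$
For $u:\mathcal S\to\mathbb R$, let $\|u\|_\alpha$ be the infimum of the Hölder norms of order $\alpha$ of its extensions to $\mathcal X$. This norm controls $k=\lceil\alpha\rceil-1$ derivatives and the $(\alpha-k)$-Hölder constants of those of order $k$. For $\alpha=0$ it is the supremum norm.

A structure assigns a set $\Phi$ of MDPs to each $\mathcal S$. It has *smoothness* $(\alpha_r,\alpha_p)$ if, for some constant $M\ge1$ and whenever $\omega$ is small enough:

**(S1)** Every $\psi\in\Phi$ satisfies $\|u_j(\cdot,a)\|_{\alpha_j}\le M$ for all $a$ and $j\in\{r,p\}$.

**(S2)** $\Phi$ contains every $\psi$ that agrees with $\phi$ outside one pair $(x,a)$ and satisfies, at that pair, $|r_\psi-r_\phi|\le\ell(x)^{\alpha_r}/M$ and $\|p_\psi-p_\phi\|_1\le\ell(x)^{\alpha_p}/M$.

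We allow $\alpha_j=\infty$ for a known component, in which case (S1) means $u_j=0$. The definition covers the following cases (Appendix A).

- *Unstructured MDPs* have smoothness $(0,0)$.
- *The Lipschitz MDPs of Ok et al.* have smoothness $(\alpha,\alpha)$, where $0<\alpha\le1$. Here the mean rewards, and the kernels in $\ell_1$, differ between two pairs by at most $L|x-x'|^\alpha+L'|a-a'|^{\alpha'}$. We require the continuous system to satisfy this with constants strictly below $L$ and $L'$.
- *Hölder MDPs* of any orders are defined by $\|r_\psi(\cdot,a)\|_{\alpha_r}\le L$ and $\|\sum_yp_\psi(y|\cdot,a)f(y)\|_{\alpha_p}\le L$ for all $|f|\le1$, with $L$ large enough. Restricting to 1-Lipschitz $f$ gives a Wasserstein version, which is also covered.

**The learning problem.** The regret $R_T^\pi$ is the optimal expected reward over $T$ steps minus that of $\pi$. An algorithm is *uniformly good* if $R_T^\pi=o(T^b)$ for every $b>0$ and every ergodic MDP in $\Phi$.

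Let $\mathrm{KL}_{\phi|\psi}(z)$ be the divergence $\mathrm{KL}(\phi(z)\,\|\,\psi(z))$ between the laws of the reward and next state at $z$. Call $\psi\in\Phi$ *confusing* if $\phi\ll\psi$, the two MDPs agree at all optimal pairs of $\phi$, and they have no optimal policy in common. Theorem 1 of Ok et al. states that every uniformly good algorithm satisfies $\liminf_T R_T^\pi/\log T\ge K_\Phi(\phi)$, where
$$K_\Phi(\phi)=\inf\Big\{\sum_z\eta(z)\delta(z):\ \eta\ge0,\ \sum_z\eta(z)\mathrm{KL}_{\phi|\psi}(z)\ge1\ \text{ for all confusing }\psi\Big\}.\tag{1}$$
We write $K_0(\phi)$ for this value in the unstructured case. Our objective is to evaluate (1) as $S\to\infty$. Proofs are deferred to the appendices.

## 4 Regret Lower Bounds

For $j\in\{r,p\}$, define
$$\kappa_j=\sum_a\sum_{b\ne a}\int_{\Gamma_{ab}}\frac{2v_j^\lambda(x,a)}{|\nabla(Q_a-Q_b)(x)|}\,d\mathcal H^{d-1}(x),\qquad \Lambda=\sum_{j\in\{r,p\}}\kappa_j\Big(1-\frac{\alpha_j}{d}\Big)_+ .$$
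Here $\mathcal H^{d-1}$ is surface measure (counting measure if $d=1$). Both $\kappa_j$ are positive and finite.

**Theorem 1.** *For random states and any structure of smoothness $(\alpha_r,\alpha_p)\in[0,\infty]^2$,*
$$K_\Phi(\phi)=\Lambda\,S\log S+O_P(S\log\log S).$$
*In particular, if $\alpha_r=\alpha_p=\alpha$, then $K_\Phi(\phi)/K_0(\phi)\to(1-\alpha/d)_+$ in probability.*

A Lipschitz structure thus removes half of the regret in dimension 2, and a tenth in dimension 10. The Lipschitz constant has no effect on the leading term, and neither does the choice between total variation and Wasserstein distance. The benefits of knowledge about rewards and about transitions add up.

To see where the formula comes from, note that without structure a pair with small gap $\delta$ costs about $2(v_r+v_p)/\delta$. The number of pairs with gap in $[t,2t]$ is proportional to $St$. So all dyadic scales between $1/S$ and $1$ contribute equally. Smoothness of order $\alpha$ eliminates the scales above $S^{-\alpha/d}$, which is the height of a bump that fits between neighboring states. These scales form a fraction $\alpha/d$ of the total.

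### 4.1 Decoupling below the resolution of the structure

The next lemma makes this cutoff precise for a given set of states. Let
$$\Sigma_j(s,t)=\sum_{z:\ s<\delta(z)\le t}\frac{2v_j(z)}{\delta(z)}.$$
Let $\overline K$ be the value of (1) when the constraints range over all MDPs $\psi$ that satisfy the bounds in (S1), agree with $\phi$ at its optimal pairs, and have $u_r(z)+u_p(z)\ge\delta(z)$ at some suboptimal $z$.

**Lemma 1.** *There are constants $c_0,B,C>0$ such that, for large $S$ and small $\omega$:*

*(i) With $z=(x,a)$,*
$$K_\Phi(\phi)\ge\sum_j\ \sum_{z:\ 0<\delta(z)\le c_0\ell(x)^{\alpha_j}}\frac{2v_j(z)}{\delta(z)(1+C\delta(z))}.$$

*(ii) Suppose every point of $\mathcal X$ is within $\varepsilon=S^{-1/d}\log^2S$ of a state. Put $\theta_j=S^{-\alpha_j/d}\log^BS$ and $\theta_*=\log^{-B}S$. Then*
$$K_\Phi(\phi)\le\overline K\le\sum_j\big[\Sigma_j(0,\theta_j)+\Sigma_j(\theta_*,\infty)\big]+\frac{C\,\Sigma_r(\min_j\theta_j,\infty)}{\log S}+CS.$$

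It remains to evaluate the sums. Their terms are not independent, since every gap depends on all the states through the bias. Nor can we substitute the continuous gaps, because the discretization error can be much larger than the smallest relevant gap, $1/S$. Appendix C handles this with a leave-one-out argument.

### 4.2 When the bound is independent of the number of states

**Theorem 2.** *Consider random states, and let $\alpha=\min(\alpha_r,\alpha_p)$.*

*(i) If $\alpha>d$, there is a constant $C$ such that $K_\Phi(\phi)\le\overline K\le C$ with probability tending to one.*

*(ii) If $\alpha=d$, there is $c>0$ such that $K_\Phi(\phi)\ge cS$ with probability at least $c$, for all large $S$.*

Together with Theorem 1, this shows that $K_\Phi(\phi)=O_P(1)$ if and only if $\alpha>d$. The order of growth drops from $S\log S$ for every $\alpha<d$ to a constant for every $\alpha>d$. Above the threshold, observations of optimal actions, which cost no regret, settle all close comparisons by extrapolation across $\Gamma$.

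### 4.3 Regular grids

On a regular grid, the smallest gaps depend on the arithmetic of $\Gamma$. For $\alpha\le1$, the saving does not.

**Theorem 3.** *Let $\mathcal S$ consist of the centers of the $S=n^d$ cubes of side $1/n$ tiling $\mathcal X$. If $\alpha_r,\alpha_p\le1$, then*
$$K_0(\phi)-K_\Phi(\phi)=\frac{\alpha_r\kappa_r+\alpha_p\kappa_p}{d}\,S\log S+O(S\log\log S).$$
*If moreover $d\ge2$ and the Gaussian curvature of $\Gamma$ is nonzero almost everywhere, then*
$$\liminf_{n\to\infty}\frac{K_\Phi(\phi)}{K_0(\phi)}\ge\frac12\Big(1-\frac1d\Big).$$

## 5 Algorithms

The guarantee for DEL in Ok et al. assumes uniqueness and continuity of the solution of (1). To avoid checking these, we use a test-and-commit scheme. Its ingredients are standard (Lattimore and Szepesvári, 2017; Dong and Ma, 2023; cumulative targets as in Garivier and Kaufmann, 2016). Its only purpose is to show that our rates are achievable.

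For a stationary policy $f$, let $\mathrm{Alt}(f)$ be the closure of the set of ergodic $\psi\in\Phi$ in which $f$ is not optimal. Define
$$I_f(\eta,\phi')=\inf_{\psi\in\mathrm{Alt}(f)}\sum_z\eta(z)\mathrm{KL}_{\phi'|\psi}(z).$$
Distances between MDPs are in the maximum norm of their parameters. Samples are kept across epochs. Given $\gamma>0$, epoch $k=1,2,\dots$ has three phases.

1. **Estimate.** Play least-sampled actions until every pair has $\lceil\sqrt k\rceil$ samples. Let $\phi_k$ be the empirical MDP of the first $\lceil\sqrt k\rceil$ samples of each pair, and $f_k$ an optimal policy for it.
2. **Explore.** Choose $\eta_k\in[0,k]^{\mathcal S\times\mathcal A}$ to minimize, within $1/k$, the objective of (1) with the gaps of $\phi_k$. The constraints are $I_{f_k}(\eta_k,\phi')\ge1$ for all $\phi'$ within $2k^{-1/5}$ of $\phi_k$. Set $\eta_k=0$ if they are infeasible or $\phi_k$ is not ergodic. Let
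$$n_k=\Big\lceil\sqrt k+(1+\gamma)\log 2\sum_{i\le k}\eta_i\Big\rceil.$$
Until every pair $z$ has $n_k(z)$ samples, play an action below its target if there is one, and follow $f_k$ otherwise.
3. **Test.** Let $\hat\phi_k$ be the empirical MDP of the first $n_k(z)$ samples of each pair. If $I_{f_k}(n_k,\hat\phi_k)\ge(1+\gamma/2)k\log2$, follow $f_k$ for $2^k$ steps. Otherwise run a fresh copy of UCRL2 for $2^k$ steps.

**Theorem 4.** *This algorithm is uniformly good. If $\phi$ has a unique optimal policy, which for random states holds with probability tending to one, then*
$$\limsup_{T\to\infty}R_T^\pi/\log T\le(1+\gamma)\overline K.$$
*For random states, $\overline K=\Lambda S\log S+O_P(S\log\log S)$.*

In particular, let $\alpha_r=\alpha_p=\alpha<d$, and run the algorithm on the unstructured class with $\gamma=1/\log S$. It ignores smoothness, yet its regret coefficient is at most $d/(d-\alpha)+o_P(1)$ times that of any uniformly good algorithm that knows the structure.

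The lower bound does not require letting $T\to\infty$ first.

**Theorem 5.** *Consider random states, and suppose $\Lambda>0$. Let $\pi$ have regret at most $\bar R\ge1$ at horizon $T$ in every $\psi\in\Phi$ whose transition probabilities are within a factor 2 of those of $\phi$. If $T\ge S^3\bar R$, its regret in $\phi$ satisfies*
$$R_T^\pi\ge(\Lambda-o_P(1))\,S\log S\cdot\log\frac{T}{S^2\bar R},$$
*uniformly in $\pi$, $T$ and $\bar R$.*

These MDPs have diameter $O(S)$, so UCRL2 achieves $\bar R=\tilde O(S^2\sqrt T)$ on them. For large $S$, the theorem applies to every algorithm with such a guarantee once $T\ge S^{11}$.

## 6 Extensions and Future Work

We have kept the action set fixed and the transition densities positive. Refining the actions as well would create small gaps at every state, and dropping positivity would introduce navigation costs. On regular grids we have found the saving but not the limiting ratio, which requires counting lattice points very close to a surface. Finally, Theorem 4 is asymptotic in $T$ and makes no claim of computational efficiency. An upper bound matching Theorem 5 at polynomial horizons remains open.

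## A Preliminaries

Except in Appendix F, the positive constants $c,C$ depend only on the continuous system and the structure, and may change from line to line. We take $S$ large. The *margin* $m_\mu(x)$ is the difference between the two largest of the values $Q_\mu(x,a)$. Every positive gap at $x$ is at least $m_\mu(x)$.

**Lemma 2 (stability).** *The optimality equation has a unique bounded solution. Uniformly in $\mu$, $h_\mu$ is bounded and Lipschitz, and $Q_\mu$ is bounded in each $C^k$. Moreover,*
$$\|h_\mu-h_{\mu'}\|_\infty+\|Q_\mu-Q_{\mu'}\|_{C^k}+\|v_p^\mu-v_p^{\mu'}\|_\infty\le C_kW(\mu,\mu').$$

**Proof.** Every row of $P_\mu$ dominates $\beta\mu$, where $\beta=\min p/\max p$. Hence the Bellman operator contracts the span seminorm by $1-\beta$. This gives existence, uniqueness and $\mathrm{sp}(h_\mu)\le1/\beta$. Differentiating under the integrals gives $\|P_\mu f\|_{C^k}\le C_k\|f\|_\infty$, on a fixed neighborhood of $\mathcal X$. So $Q_\mu$ is bounded in $C^k$ and $h_\mu$ is Lipschitz.

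For bounded Lipschitz $f$, Kantorovich duality gives $\|(P_\mu-P_{\mu'})f\|_{C^k}\le C_kW(\mu,\mu')$. Therefore
$$\mathrm{sp}(h_\mu-h_{\mu'})\le(1-\beta)\,\mathrm{sp}(h_\mu-h_{\mu'})+CW(\mu,\mu').$$
The three estimates follow. ∎

For a weight $w$, set $\sigma_a(w)=\sum_{b\ne a}\int_{\Gamma_{ab}}w\,|\nabla(Q_a-Q_b)|^{-1}d\mathcal H^{d-1}$.

**Lemma 3 (geometry).** *There are $t_0,\epsilon_0>0$ such that the following hold when $W(\mu,\lambda)$ is small.*

*(a) For a fixed Lipschitz $w$, the image of $w\,d\lambda$ under $\delta_\mu(\cdot,a)$ has density $\sigma_a(w)+O(t+W(\mu,\lambda))$ at $t\in(0,t_0]$.*

*(b) If $\delta_\mu(x,a)\le\rho\le t_0$, then $\delta_\mu(\cdot,a)$ vanishes on some ball of radius $\rho$ that lies in $\mathcal X$, within distance $C\rho$ of $x$.*

*(c) Let $D\subset\mathcal X$ be a box. For each $a$, let $\tilde Q_a-Q_a$ have supremum norm and Lipschitz constant at most $\epsilon_0$ on $D$. Then the subset of $D$ where the two largest $\tilde Q_a$ differ by at most $t$ has volume at most $Ct$, for all $t\ge0$. If $D=\mathcal X$ and $t\le t_0$, its volume is at least $ct$.*

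**Proof.** Let $\mathcal O(x_0)=\{a,b_1,\dots,b_k\}$. Near $x_0$, take as coordinates the functions $y_i=Q_\mu(\cdot,b_i)-Q_\mu(\cdot,a)$ for $i\le k$, the signed distances to the facets through $x_0$, and suitable linear forms. By (G) and Lemma 2, these form a chart on a fixed ball. The chart and its inverse are uniformly bounded in $C^2$, and the chart is within $CW(\mu,\lambda)$ in $C^1$ of the one for $\lambda$.

In these coordinates, $\mathcal X$ is the set where the facet coordinates are nonnegative, and
$$\delta_\mu(\cdot,a)=\max(0,y_1,\dots,y_k).$$
By compactness, finitely many of these balls, with radii halved, cover $\{\delta_\mu(\cdot,a)\le t_0\}$ when $t_0$ and $W(\mu,\lambda)$ are small.

(a) Use a partition of unity. In each chart, the transported weight is uniformly Lipschitz, compactly supported, and within $CW(\mu,\lambda)$ of its value for $\lambda$. The density at $t$ is the sum over $i\le k$ of its integrals over the part of $\{y_i=t,\ y_{i'}\le t\text{ for all }i'\le k\}$ lying in $\mathcal X$. This is Lipschitz in $t$. At $t=0$ and $\mu=\lambda$, the charts sum to $\sigma_a(w)$ by the coarea formula.

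(b) Starting from $x$, decrease $y_1,\dots,y_k$ by $C\rho$ and increase the facet coordinates by $C\rho$. For large $C$, the resulting point is a suitable center.

(c) For small $t$ and $\epsilon_0$, a near-tie between the top actions $a,b$ occurs only near $\Gamma_{ab}$. Cover $\Gamma_{ab}$ by finitely many balls, on each of which some fixed directional derivative of $Q_a-Q_b$ is at least $c$. Along that direction, $\tilde Q_a-\tilde Q_b$ increases at a rate between $c/2$ and $C$. Fubini's theorem gives the upper bound, which is trivial for larger $t$.

For the lower bound, the charts show that $\Gamma$ contains an interior point of $\mathcal X$ with exactly two optimal actions $a,b$. Near it, $\tilde Q_a-\tilde Q_b$ crosses $[-t,t]$ on a family of parallel segments of fixed positive cross-section. Each crossing has length at least $ct$. ∎

The charts also show that $\Gamma$ has finite positive surface measure, and that its boundary points and triple ties are null. Furthermore, $h_\lambda$ is not constant. Otherwise $\nabla Q_a$ would vanish on the interior of the region where $a$ is optimal, hence on that whole region, contradicting (G) on $\Gamma$. Thus $0<\kappa_j<\infty$, and $c\le v_j\le C$ for small $\omega$.

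We will evaluate $\Sigma_j$ through a smoothed version. Fix $j$ and $0<s\le\theta\le t_0/2$. Let $\chi(t)=1/t$ on $[s,\theta]$, let $\chi$ vanish at $0$ and on $[2\theta,\infty)$, and interpolate linearly in between. Define
$$F_\mu(x)=\sum_a2v_j^\lambda(x,a)\,\chi(\delta_\mu(x,a)),\qquad G_\mu(x)=\frac{s}{\max(s,m_\mu(x))^2}.$$

**Lemma 4.** *If $|x-x'|+W(\mu,\mu')=O(s)$, then $|F_\mu(x)-F_{\mu'}(x')|\le CG_\mu(x)$. If $W(\mu,\lambda)$ is small, then*
$$\int G_\mu\,d\lambda\le C,\qquad\int F_\mu^2\,d\lambda\le\frac Cs,\qquad\int F_\mu\,d\lambda=\kappa_j\log\frac\theta s+O\Big(1+W(\mu,\lambda)\log\frac1s\Big).$$

**Proof.** We have $0\le\chi(t)\le1/\max(s,t)$ and $|\chi'(t)|\le4/\max(s,t)^2$. In the first claim, all gaps change by $O(s)$, by Lemma 2. If $m_\mu(x)\le Cs$, use the global bounds on $\chi$ and $\chi'$. Otherwise the best action is unchanged and contributes zero, while all other gaps stay above $m_\mu(x)/2$. In both cases the change of the Lipschitz weight contributes at most $Cs/\max(s,m_\mu(x))\le CG_\mu(x)$.

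Lemma 3(c) gives $\lambda(m_\mu\le t)\le Ct$, so $\int\max(s,m_\mu)^{-2}d\lambda\le C/s$. This yields the first two integral bounds. The third follows from Lemma 3(a). ∎

**The examples of Section 3.** The unstructured case is immediate.

For Lipschitz MDPs, the normalizing factor in $P_\nu$ is $1+O(\omega)$ in $C^1(\mathcal X)$. Also, $y\mapsto|p(y|x,a)-p(y|x',a)|$ is $C|x-x'|$-Lipschitz. So discretization changes the $\ell_1$ distance between two rows by at most $C\omega(|x-x'|+\mathbb 1[a\ne a'])$. Hence $\phi$ satisfies the constraints with constants bounded away from $L$ and $L'$, which gives (S2). Condition (S1) follows from the boundedness of $h$ and McShane's extension theorem.

For Hölder MDPs, $\phi$ satisfies the constraints with some $L_0$ independent of $\mathcal S$. Take $L>L_0$. A smooth bump shows that the indicator of a state $x$ has $\|\cdot\|_\alpha$-norm at most $C\ell(x)^{-\alpha}$, which gives (S2). Condition (S1) holds because $h$ is bounded and Lipschitz.

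## B Proof of Lemma 1

**Confusing MDPs.** Suppose $\phi\ll\psi$ and the two MDPs agree at the optimal pairs of $\phi$. Every stationary policy $f$ then has a fully supported stationary law $q$ under $\psi$. Since $r_\psi+p_\psi h=g+h-\delta+u_r+u_p$, its gain is
$$g+\sum_xq(x)\,(u_r+u_p-\delta)(x,f(x)).$$
The optimal policies of $\phi$ keep the gain $g$. So such a $\psi\in\Phi$ is confusing exactly when $u_r+u_p>\delta$ at some suboptimal pair. In particular, $K_\Phi(\phi)\le\overline K$.

**Two estimates of the divergence.** Fix $z$. Let $Y_r$ be the reward and $Y_p$ the bias of the next state, both centered under $\phi$. For $\emptyset\neq J\subset\{r,p\}$, put $Y=\sum_{j\in J}Y_j$ and $v_J=\sum_{j\in J}v_j(z)$. Then $Y$ is bounded and has variance $v_J\ge c$. We claim that
$$\sum_{j\in J}u_j(z)\ge t>0\quad\Longrightarrow\quad\frac1{\mathrm{KL}_{\phi|\psi}(z)}\le\frac{2v_J}{t^2}+\frac Ct.\tag{2}$$
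We use the test function of Honda and Takemura (2010). For small $t$, let $s=t/v_J$ and $Z=1+s(t-Y)>0$. Since $\mathbb E_\psi Z\le1$,
$$\mathrm{KL}_{\phi|\psi}(z)\ge\mathbb E_\phi\log Z-\log\mathbb E_\psi Z\ge\frac{t^2}{2v_J}-Ct^3.$$
This proves (2) for $t\le c$. For larger $t$, which is necessarily bounded, use the case $t=c$ and enlarge $C$.

Conversely, for small $t$, define $\psi$ by multiplying the law of each component $j\in J$ at $z$ by $1+tY_j/v_J$. Change nothing else. Using $-\log(1+y)\le-y+y^2/2+|y|^3$ for $|y|\le1/2$, we get
$$u_r(z)+u_p(z)=t,\qquad\mathrm{KL}_{\phi|\psi}(z)\le\frac{t^2}{2v_J}(1+Ct).\tag{3}$$
The modified probabilities change by factors $1+O(t)$.

**Proof of (i).** For a suboptimal $z=(x,a)$, let $J=\{j:\delta(z)\le c_0\ell(x)^{\alpha_j}\}$, and suppose $J\ne\emptyset$. Take $t\in(\delta(z),2\delta(z)]$. If $c_0$ is small, the MDP in (3) belongs to $\Phi$ by (S2). It is confusing and differs from $\phi$ only at $z$. Letting $t\downarrow\delta(z)$, every feasible $\eta$ satisfies
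$$\eta(z)\delta(z)\ge\frac{2v_J}{\delta(z)(1+C\delta(z))}.$$
Summing over $z$ proves (i).

**Proof of (ii).** Let $\tau=1/\log S$. We first build an allocation $\eta^0$ of cost $O(S)$ with the following property. If $\psi$ is a constraint of $\overline K$ and $\sum_z\eta^0(z)\mathrm{KL}_{\phi|\psi}(z)<1$, then for both $j$,
$$u_j(z)\le\tau\delta(z)\quad\text{whenever }\theta_j<\delta(z)\le\theta_*.\tag{4}$$
Fix $j$ and write $\alpha=\alpha_j$. There is nothing to prove if $\alpha\in\{0,\infty\}$.

*Case $0<\alpha\le1$: shared exploration.* Fix an action $a$ and a dyadic $t\in(\theta_j,2\theta_*]$. Let $\rho=(\tau t/(4M))^{1/\alpha}\le\tau t$. Choose a maximal $\rho$-separated subset of the band $\{x\in\mathcal S:t/2<\delta(x,a)\le t\}$.

The balls of radius $\rho/2$ around its points are disjoint, and their intersections with $\mathcal X$ lie in $\{0<\delta_\nu(\cdot,a)\le2t\}$. By Lemma 3(a), the subset has at most $Ct\rho^{-d}$ points. Add $C/(\tau t)^2$ to $\eta^0(x,a)$ at each of them.

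By (2), any $\psi$ as above has $u_j<\tau t/4$ at these points. By (S1), it then has $u_j\le\tau t/2\le\tau\delta$ on the whole band. The total cost is at most
$$\sum_tC\,t\rho^{-d}\cdot\frac{t}{(\tau t)^2}\le C\tau^{-2}(\tau\theta_j)^{-d/\alpha}=CS(\log S)^{2-(B-1)d/\alpha},$$
which is $O(S)$ for $B\ge3$.

*Case $1<\alpha<\infty$: free extrapolation.* We show that every constraint $\psi$ of $\overline K$ satisfies
$$|u_j(z)|\le C\big(\delta(z)^\alpha+\varepsilon^\alpha\big)\quad\text{whenever }\delta(z)\le t_0.\tag{5}$$
Let $\rho=\max(\delta(z),C_1\varepsilon)$, and let $U$ be the ball given by Lemma 3(b). Then $u_j(\cdot,a)=0$ on $\mathcal S\cap U$. Extend $u_j(\cdot,a)$ to $\mathcal X$ with Hölder norm at most $2M$. Let $q$ be its Taylor polynomial of degree $\lceil\alpha\rceil-1$ at the center of $U$. The remainder is $O(\rho^\alpha)$ on $U\cup\{x\}$.

Let $N$ be the maximum of $|q|$ on the concentric ball of radius $\rho/2$. By equivalence of norms on polynomials, $|\nabla q|\le CN/\rho$ on $U$, and $|q(x)|\le CN$. Every point of the smaller ball is within $\varepsilon$ of $\mathcal S\cap U$, so
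$$N\le C\rho^\alpha+CN\varepsilon/\rho.$$
For large $C_1$ this gives $N\le C\rho^\alpha$, proving (5).

In the range of (4), inequality (5) gives $|u_j|/\delta\le C(\log S)^{-B(\alpha-1)}+C(\log S)^{2\alpha-B}$. This is at most $\tau$ for large $B$, so (4) holds at no cost.

*Completing the allocation.* For a suboptimal $z$, let $J(z)=\{j:\delta(z)\notin(\theta_j,\theta_*]\}$. Set $t(z)=\delta(z)$ if $J(z)=\{r,p\}$, and $t(z)=(1-2\tau)\delta(z)$ otherwise. With $v_\emptyset=0$, define
$$\eta(z)=\eta^0(z)+\frac{2v_{J(z)}}{t(z)^2}+\frac C{t(z)}.$$

Let $\psi$ be a constraint that $\eta^0$ does not already satisfy, and let $z$ be a suboptimal pair with $u_r(z)+u_p(z)\ge\delta(z)$. By (4), $J(z)\neq\emptyset$ and $\sum_{j\in J(z)}u_j(z)\ge t(z)$. By (2), $\eta(z)\mathrm{KL}_{\phi|\psi}(z)\ge1$. So $\eta$ is feasible.

The cost added at $z$ is at most $2v_{J(z)}/\delta(z)+C$, plus $C\tau/\delta(z)$ when $J(z)\ne\{r,p\}$. The latter case requires $\delta(z)>\min_j\theta_j$. Summing over $z$ proves (ii). ∎

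## C Proof of Theorem 1

Partitioning $\mathcal X$ into cubes of side about $S^{-1/(d+2)}$ gives $\mathbb E\omega\le CS^{-1/(d+2)}$. Moving one point changes $\omega$ by $O(1/S)$, so McDiarmid's inequality gives
$$\mathbb P\big(\omega>S^{-1/(d+3)}\big)\le e^{-c\sqrt S}.\tag{6}$$
Let $\nu^i$ be the empirical measure with $X_i$ moved to the origin, and define $\nu^{12}$ likewise. These measures are within $C/S$ of $\nu$ and also obey (6). The variables whose moments we take below are polynomially bounded in $S$, so the exceptional events contribute negligibly. A union bound shows that the covering condition of Lemma 1(ii) holds with probability tending to one.

**Lemma 5.** *Up to additive errors $e^{-c\sqrt S}$, for all $t\ge0$ and $\rho<1/2$:*

*(i) $\mathbb P(m_\nu(X_1)\le t)\le Ct$, and this probability is at least $ct$ if $t\le t_0$;*

*(ii) $\mathbb P(m_\nu(X_1)\le t,\ \ell(X_1)\le\rho)\le CtS\rho^d$;*

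*(iii) $\mathbb P(m_\nu(X_1)\le1/S,\ m_\nu(X_2)\le1/S)\le C/S^2$.*

**Proof.** Condition on $X_3,\dots,X_S$, with $W(\nu^{12},\lambda)\le S^{-1/(d+3)}$.

For (i), condition also on $X_2$, and let $\nu(x)$ be the empirical measure when $X_1=x$. Then $W(\nu(x),\nu(x'))\le|x-x'|/S$. By Lemma 2, the function $\tilde Q_a(x)=Q_{\nu(x)}(x,a)$ differs from $Q_a$ by $o(1)$, both in supremum norm and in Lipschitz constant. Apply Lemma 3(c).

For (ii), condition instead on $y=X_2-X_1$. The density of $y$ is $\lambda(D_y)$, where $D_y=\mathcal X\cap(\mathcal X-y)$, and $X_1$ is conditionally uniform on this box. Moving both points together, the same argument bounds the conditional probability of $m_\nu(X_1)\le t$ by $Ct/\lambda(D_y)$. Integrate over $|y|\le\rho$, and take a union bound over the neighbor.

For (iii), the event implies $m_{\nu^{12}}(X_i)\le C/S$ for $i=1,2$. These two events are conditionally independent, and Lemma 3(c) applies to each. ∎

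**Lemma 6.** *For any deterministic sequence $\theta=\theta_S\in[0,\infty]$, with $\log_+y=\log\max(1,y)$,*
$$\Sigma_j(0,\theta)=\kappa_jS\log_+\big(S\min(\theta,1)\big)+O_P(S).$$

**Proof.** By Lemma 5(i), the number of states with margin at most $1/S$ is $O_P(1)$, and the inverse of the smallest margin is $O_P(S)$. Hence $\Sigma_j(0,1/S)=O_P(S)$. Also $\Sigma_j(t_0/2,\infty)=O(S)$. We may thus assume $1/S\le\theta\le t_0/2$, and use Lemma 4 with $s=1/S$.

Since $X_i$ is independent of $\nu^i$, that lemma gives $\mathbb E|F_\nu(X_i)-F_{\nu^i}(X_i)|\le C$. Set
$$\xi_i=F_{\nu^i}(X_i)-\int F_{\nu^i}\,d\lambda.$$
Then $\mathbb E\xi_i^2\le CS$. We bound the covariances as in the stability analysis of Bousquet and Elisseeff (2002).

Define $\xi_1',\xi_2'$ like $\xi_1,\xi_2$, using $\nu^{12}$. Both $\xi_1$ and $\xi_1'$ have mean zero when integrated over $X_1$, and $\xi_2'$ does not depend on $X_1$. The same holds with the indices exchanged. Therefore
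$$\mathbb E\,\xi_1\xi_2=\mathbb E\,(\xi_1-\xi_1')(\xi_2-\xi_2').$$
With $G=G_{\nu^{12}}$, Lemma 4 gives $|\xi_i-\xi_i'|\le C(G(X_i)+\int G\,d\lambda)$. Given $X_3,\dots,X_S$, these two bounds are independent and, outside the exceptional event, have bounded means. So $|\mathbb E\xi_1\xi_2|\le C$ and $\mathbb E(\sum_i\xi_i)^2\le CS^2$.

Together with Lemma 4 and (6), this yields
$$\sum_iF_\nu(X_i)=\kappa_jS\log(S\theta)+O_P(S).$$
By Lemma 5(i), the gaps in $(0,1/S]$ and $(\theta,2\theta]$ contribute $O(S)$ to the expectation of this sum. Finally, replacing $v_j^\lambda$ by $v_j$ multiplies each term by $1+O(\omega)$, which changes the sum by $o_P(S)$. ∎

**Upper bound.** Lemma 6 gives
$$\Sigma_j(0,\theta_j)=\kappa_j(1-\alpha_j/d)_+S\log S+O_P(S\log\log S).$$
It also gives $\Sigma_j(\theta_*,\infty)=O_P(S\log\log S)$ and $\Sigma_r(0,\infty)=O_P(S\log S)$. By Lemma 1(ii), $\overline K\le\Lambda S\log S+O_P(S\log\log S)$.

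**Lower bound.** Let $\rho=S^{-1/d}/\log S$. In Lemma 1(i), keep only the pairs with $\delta>1/S$ and $\ell(x)>\rho$. Their contribution is at least
$$\sum_j\Sigma_j(1/S,c_0\rho^{\alpha_j})-CS-C\sum_{i:\ \ell(X_i)\le\rho}\frac1{\max(1/S,m_\nu(X_i))}.\tag{7}$$
Apply Lemma 5(ii) at each of the $O(\log S)$ dyadic scales of the margin. The last sum then has expectation at most $CS\log S\cdot S\rho^d\le CS$. By Lemma 6, (7) equals $\Lambda S\log S+O_P(S\log\log S)$.

This proves the expansion for both $K_\Phi(\phi)$ and $\overline K$. The ratio follows by applying it also with smoothness $(0,0)$. ∎

## D Proof of Theorem 2

(i) With probability tending to one, the covering condition holds and, by Lemma 5(i), every positive gap exceeds $1/(S\log S)$. Since $\alpha>d\ge1$, inequality (5) applies to each unknown component, and $\varepsilon^\alpha=o(1/(S\log S))$. So there is a constant $t_1>0$ such that every constraint of $\overline K$ has $u_r+u_p<\delta$ at all pairs with $0<\delta\le t_1$.

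Each constraint therefore has $u_j(x,a)\ge t_1/2$ for some $j,x,a$. By (S1), $u_j(\cdot,a)$ is $C$-Lipschitz. Fix a maximal $c$-separated subset of $\mathcal S$, with $c$ small. It has $O(1)$ points, and $u_j(\cdot,a)\ge t_1/4$ at one of them. By (2), a constant allocation to all actions at these points is feasible. Its cost is $O(1)$.

(ii) Fix a small $\epsilon>0$, and define $\rho$ by $c_0\rho^d=\epsilon/S$. Let $N$ count the states with $0<m_\nu(x)\le\epsilon/S$ and $\ell(x)>\rho$. Lemma 5 gives
$$\mathbb EN\ge c\epsilon-C\epsilon^2-o(1),\qquad\mathbb EN^2\le C.$$
Hence $\mathbb P(N\ge1)\ge(\mathbb EN)^2/\mathbb EN^2$ is bounded away from zero. At such a state, the second-best action contributes at least $cS$ in Lemma 1(i). ∎

## E Proof of Theorem 3

**The saving.** Here $\omega\le C/n$ and $\ell\equiv1/n$. We claim that for $s\ge c_0/n$,
$$\Sigma_j(s,\infty)=\kappa_jS\log_+(1/s)+O(S).\tag{8}$$
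This is clear for $s\ge t_0/2$. Otherwise, take $\theta=t_0/2$ in Lemma 4 and compare each grid point with the points of its cell. This gives $\sum_{x\in\mathcal S}F_\nu(x)=S\int F_\nu\,d\lambda+O(S)$.

A state with a gap in $(0,s]$ has its cell inside $\{m_\nu\le Cs\}$. There are at most $CSs$ such states, so these gaps contribute $O(S)$ to the smoothed sum. Gaps above $t_0/2$, and the replacement of $v_j^\lambda$ by $v_j$, also contribute $O(S)$. This proves (8).

Since $\alpha_j\le1$, all thresholds in Lemma 1 are at least $c_0/n$. Its two bounds and (8) give
$$K_\Phi(\phi)=\sum_j\Big[\Sigma_j(0,\infty)-\frac{\alpha_j\kappa_j}{d}S\log S\Big]+O(S\log\log S).\tag{9}$$
Subtracting (9) from the same identity for $K_0(\phi)$ proves the first claim.

**Curved surfaces.** The saving is at most $(1/d+o(1))(\kappa_r+\kappa_p)S\log S$. By (9) for $K_0(\phi)$, it suffices to prove that for every $0<\gamma<2/(d+1)$,
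$$\Sigma_j(0,\infty)\ge(\gamma-o(1))\,\kappa_jS\log S.\tag{10}$$
We use the classical Fourier method for lattice points (Hlawka, 1950).

Take a point of $\Gamma_{ab}$, interior to $\mathcal X$, at which only $a,b$ are optimal and the curvature is nonzero. Let $w\ge0$ be smooth and supported near it. Let $D=Q_\nu(\cdot,b)-Q_\nu(\cdot,a)$, so that $\delta_\nu(\cdot,a)=\max(D,0)$ on the support of $w$. Fix a smooth $\zeta\ge0$ supported in $[1,2]$ with integral one, and put $E_t=w\,\zeta(D/t)$.

A smooth compactly supported density on a hypersurface of nonzero Gaussian curvature has Fourier transform $O(|\xi|^{-(d-1)/2})$ (Stein, 1993, Chapter VIII, §3). By Lemma 2, this holds uniformly for the level sets of $D$ near zero. The coarea formula and integration by parts give, respectively,
$$|\hat E_t(\xi)|\le Ct|\xi|^{-(d-1)/2},\qquad|\hat E_t(\xi)|\le C_Nt\,(t|\xi|)^{-N}\quad\text{for every }N.$$

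Choose $\epsilon>0$ with $\gamma(1+\epsilon)(d+1)/2<1$. Use the first bound for $|\xi|\le t^{-1-\epsilon}$, and the second, with $N$ large, beyond that. Uniformly for $S^{-\gamma}\le t\le1/\log S$,
$$\sum_{k\in\mathbb Z^d\setminus\{0\}}|\hat E_t(nk)|\le Ct\,S^{-1}t^{-(1+\epsilon)(d+1)/2}+Ct^2=o(t).$$
Poisson summation and Lemma 3(a) now give $\sum_{x\in\mathcal S}E_t(x)=St(\sigma_a(w)+o(1))$.

Integrate this against $dt/t^2$ over the stated range. Since $\int_0^\infty\zeta(D/t)\,dt/t^2=1/D$ for $D>0$,
$$\sum_{x\in\mathcal S:\ \delta(x,a)>0}\frac{w(x)}{\delta(x,a)}\ge(\gamma\sigma_a(w)-o(1))\,S\log S.$$
Almost every point of $\Gamma$ is of the kind considered. So we can choose finitely many such weights, with sum at most $2v_j^\lambda(\cdot,a)$, that capture all but an arbitrarily small part of $\sigma_a(2v_j^\lambda(\cdot,a))$. Summing over them and over $a$ proves (10). ∎

## F Proof of Theorem 4

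In this section $\mathcal S$ is fixed, and constants may depend on the MDP and on $\gamma$. Let $N_T(z)$ count the plays of $z$ up to time $T$. Telescoping the optimality equation gives, in any ergodic MDP with gaps $\delta$ and bias $h$,
$$\Big|R_T^\pi-\sum_z\delta(z)\,\mathbb EN_T(z)\Big|\le2\,\mathrm{sp}(h).\tag{11}$$
At most $\log_2T+1$ epochs start by time $T$, and $n_k=O(k^2)$. We view the outcomes of each pair as an i.i.d. sequence drawn in advance.

**Uniform goodness.** Let $\psi\in\Phi$ be ergodic. Each missing sample takes $O(1)$ expected steps to collect. So the first $k$ estimation phases last $O(\sqrt k)$ steps in total, and the $k$-th exploration phase lasts $O(k^2)$ steps, in expectation.

With confidence parameter $1/(3n)$, UCRL2 has expected regret $O(\log n)$ over $n$ steps in a fixed communicating MDP (Jaksch et al., 2010, Theorem 4). A failed test thus costs $O(k)$.

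If the test passes while $f_k$ is suboptimal, then $\psi\in\mathrm{Alt}(f_k)$, so
$$\sum_zn_k(z)\mathrm{KL}_{\hat\phi_k|\psi}(z)\ge(1+\gamma/2)k\log2.$$
There are $k^{O(1)}$ possible values of $(n_k,\hat\phi_k)$. By the method of types, this event has probability at most $k^{O(1)}2^{-(1+\gamma/2)k}$. Such errors cost $O(1)$ in total. The regret is therefore polylogarithmic in $T$.

**A robust allocation.** Let $f$ be the unique optimal policy of $\phi$. Every $\psi\in\mathrm{Alt}(f)$ that agrees with $\phi$ on the pairs of $f$ is a constraint of $\overline K$. Indeed, (S1) passes to limits. And if $u_r+u_p<\delta$ held at all other pairs, then $f$ would satisfy the optimality equation on a neighborhood of $\psi$, contradicting $\psi\in\mathrm{Alt}(f)$.

Take $\eta$ feasible for $\overline K$, with cost at most $\overline K+\epsilon$. Let $\eta^N$ equal $(1+\epsilon)\eta$ at suboptimal pairs and $N$ at optimal pairs. For some $N$, we have $I_f(\eta^N,\phi')\ge1$ for all $\phi'$ within $1/N$ of $\phi$. Otherwise, compactness and lower semicontinuity of the divergence would give a $\psi\in\mathrm{Alt}(f)$ that agrees with $\phi$ on $f$ and has $\sum_z\eta(z)\mathrm{KL}_{\phi|\psi}(z)\le1/(1+\epsilon)$. This contradicts feasibility.

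**The regret in $\phi$.** Let $\mathcal E_k$ be the event that, for every $i\in[\sqrt k,k]$, all empirical MDPs using initial segments of at least $\sqrt i$ samples per pair are within $i^{-1/5}$ of $\phi$. By Hoeffding's inequality, $\mathbb P(\mathcal E_k^c)\le Ce^{-ck^{1/20}}$.

On $\mathcal E_k$, for large $k$ and all $i\in[\sqrt k,k]$, we have $f_i=f$, and $\eta^N$ is feasible in epoch $i$. The estimated gaps vanish on $f$ and are within a factor $1+o(1)$ of the true gaps elsewhere. So the true cost of $\eta_i$ is at most $(1+\epsilon)(\overline K+\epsilon)+o(1)$.

On the same event, $\hat\phi_k$ is within $2i^{-1/5}$ of $\phi_i$, so $I_f(\eta_i,\hat\phi_k)\ge1$. Since $I_f$ is monotone, homogeneous and superadditive in $\eta$,
$$I_f(n_k,\hat\phi_k)\ge(1+\gamma)(k-\sqrt k)\log2,$$
and the test passes.

Failed tests, and exploration phases with $f_k\ne f$, therefore cost $O(1)$ in total. Apart from estimation and wrongly passed tests, the remaining regret up to epoch $k$ is at most $\mathbb E\sum_zn_k(z)\delta(z)$. This is at most $((1+\gamma)(1+\epsilon)(\overline K+\epsilon)+o(1))\,k\log2$. Let $\epsilon\to0$.

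For random states, uniqueness of $f$ follows from Lemma 5(i) with $t=0$. The expansion of $\overline K$ was proved in Appendix C. ∎

## G Proof of Theorem 5

Take a pair $z=(x,a)$ that contributes to Lemma 1(i) and has $\delta=\delta(z)>1/S$. Let $\tau=1/\log S$. Let $\psi\in\Phi$ be the MDP in (3), with $t=(1+\tau)\delta$ and $J$ as in the proof of Lemma 1(i). All transition probabilities of $\phi$ and $\psi$ lie in $[c/S,C/S]$, and they agree within a factor 2.

Let $\mathbf B$ be the Bellman operator of $\psi$, let $h_\psi$ be its bias, and put $h'=h+\tau\delta\,\mathbb 1_{\{x\}}$. Then
$$\mathbf Bh=g+h',\qquad\|\mathbf Bh'-\mathbf Bh\|_\infty\le C\tau\delta/S.$$
Span contraction gives $\mathrm{sp}(h_\psi-h')\le C\tau\delta/S$. Hence, under $\psi$, every action other than $a$ has gap at least $\tau\delta/2$ at $x$.

Under both MDPs, a Chernoff bound shows that $x$ is visited at least $2c_1T/S$ times, except with probability $e^{-cT/S}\le CS/T$. Let $\mathcal E=\{N_T(z)\ge c_1T/S\}$. By (11) and Markov's inequality,
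$$\mathbb P_\phi(\mathcal E)+\mathbb P_\psi(\mathcal E^c)\le\frac{C\bar RS}{\tau\delta T}\le\frac{C\bar RS^2\log S}{T}.$$
By the Bretagnolle–Huber inequality and the chain rule, the left side is at least $\frac12\exp(-\mathbb E_\phi[N_T(z)]\,\mathrm{KL}_{\phi|\psi}(z))$. Since $T/(S^2\bar R)\ge S$, inequality (3) yields
$$\delta\,\mathbb E_\phi N_T(z)\ge(1-o(1))\,\frac{2v_J}{\delta(1+C\delta)}\,\log\frac{T}{S^2\bar R}.$$
Sum over $z$, bound the resulting sum from below by (7), and apply (11). ∎
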